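\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\J}{\mathbb{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Hellinger Parameterization for Density Estimation with Exact Sample Moments: Existence in Every Dimension and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Lindquist proposed to estimate a density by the one which is closest to a prior $r$ in Hellinger distance among those having the sample moments up to order $2n$. Their main theorem asserts that this density always exists and equals $r/q^2$ for a polynomial $q$. We show that on $\R^d$ a prior with this property exists if and only if $d+2n\le4$. We then add one rational term to the parameterization. For every dimension, order and prior, the new family contains exactly one density with given admissible moments. It is found by convex optimization and is Hellinger optimal up to any prescribed tolerance. Its risk from $m$ samples obeys an oracle inequality with stochastic term $N/m$, where $N$ is the number of moments. The inequality has no logarithmic factor and holds whenever $m\ge N$. Consistency follows for every density with a finite moment of order greater than $d$. On H\"older classes of any positive smoothness, the estimator attains the minimax rate for the uniform prior on a cube, and attains it up to a logarithmic factor for a Gaussian prior.
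\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ample} moments are a compact summary of a data set, and in statistics and filtering one often needs to turn this summary back into a density. Such a construction should be defined for all admissible moments, should reproduce them exactly with few parameters, and should come provably close to the density that generated the data.

The classical construction maximizes entropy and leads to exponential families. Barron and Sheu \cite{BS} analyzed it on a bounded interval. For $k$ power moments and a log-density with $s\ge2$ square integrable derivatives, they obtained a Kullback--Leibler error of order $k^{-2s}+k/m$ in probability, provided that $k^3/m\to0$. A multivariate version is treated in \cite{XW}. On unbounded domains the entropy maximizer need not exist \cite{Junk,HLT}.

Rational families come from spectral estimation, where the form $r/q$ is induced by the Kullback--Leibler divergence \cite{GL} and the form $r/q^2$ by the Hellinger distance \cite{FPR}. On compact multidimensional domains a singular measure may have to be added \cite{KLR}. Zhu and Zorzi \cite{ZZ} avoid it on the torus by means of a higher power of $q$, and they regularize the dual problem by a barrier, an idea that goes back to Enqvist \cite{Enq}.

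Wu and Lindquist brought rational families to power moments on unbounded domains \cite{WL,WL2,WL3}. The main theorem of \cite{WL}, Theorem IV.1 there, states the following. For every prior on $\R$ and every positive definite Hankel matrix, the Hellinger distance to the prior has a unique minimizer under the moment constraints, and this minimizer is of the form $r/q^2$. The existence assertion needs a correction. Take $r=\mathcal N(0,1)$ and prescribe mean $0$ and variance $2$. The mixtures $(1-\eta)r+\eta\,\mathcal N(0,1+1/\eta)$ satisfy the constraints and tend to $r$ as $\eta\downarrow0$. Hence the infimum is zero and is not attained. The statistical analysis in \cite{WL} is asymptotic, assumes that the true density has all moments and is determined by them, and gives no rate.

The present paper replaces that theorem by one which holds for all priors and in all dimensions, and makes it quantitative. Theorem \ref{main} gives the parameterization, and it recovers the density of \cite{WL} as a limit whenever that density exists. Theorem \ref{sharp} characterizes the priors for which no modification is needed. There are none as soon as fourth moments are matched. Theorem \ref{oracle} is a finite-sample oracle inequality, from which consistency and minimax rates follow in Section \ref{sec:rates}. The duality arguments adapt those of \cite{BL,CM,KLR,ZZ}. The main new tool is the deviation bound of Lemma \ref{dev}. We know of no earlier estimator defined by exact matching of power moments that has been proved minimax for every smoothness and dimension.

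\section{Problem formulation}

Fix $d,n\ge1$. Let $V$ be the space of real polynomials on $\R^d$ of total degree at most $2n$, and let
$$
N=\dim V=\binom{2n+d}{d}\le(2n+1)^d .
$$
We identify a sequence of moments up to order $2n$ with a linear functional $\mu$ on $V$. A function $p\ge0$ is \emph{feasible} for $\mu$ if $fp$ is integrable and $\int fp=\mu(f)$ for all $f\in V$. Unmarked integrals are Lebesgue integrals over $\R^d$. A \emph{prior} is any probability density $r$, and
$$
\HH(r,p)=\int(\sqrt r-\sqrt p)^2 .
$$

\begin{definition}[Moment matching problem of order $2n$]
Let $X_1,\dots,X_m$ be independent samples from an unknown density, and put
\begin{equation}\label{sample}
\mu(f)=\frac1m\sum_{i=1}^m f(X_i),\qquad f\in V .
\end{equation}
The task is to construct from $\mu$ a feasible density that is close to the unknown one.
\end{definition}

The behavior of polynomials at infinity will matter, so we compactify $\R^d$. Put
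$$
\theta(x)=(1+|x|^2)^n,\qquad y(x)=\frac{(1,x)}{\sqrt{1+|x|^2}}\in\Sd,\qquad \lambda(x)=c_d(1+|x|^2)^{-(d+1)/2},
$$
where $c_d$ makes the Cauchy density $\lambda$ integrate to one. The homogenization $\tilde f$ of $f\in V$ to degree $2n$ is a smooth even function on the unit sphere $\Sd$, and $\tilde f(y(x))=f(x)/\theta(x)$. The map $y$ carries $\lambda$ to the uniform distribution on a hemisphere. Define
$$
\cR=\{q\in V\setminus\{0\}:q\ge0\},\qquad \cR_+=\{q\in V:\tilde q>0\text{ on }\Sd\},\qquad \cX_+=\{\mu:\mu(q)>0\text{ for all }q\in\cR\}.
$$
The cones $\cR_+$ and $\cX_+$ are open, $\theta\in\cR_+$, and every $q\in\cR$ is positive almost everywhere. For $d=1$, nonnegative polynomials are sums of squares, so $\mu\in\cX_+$ means that the Hankel matrix is positive definite.

For $z\in\Sd$ we shall use the polynomial
$$
\rho_z(x)=\theta(x)\bigl(1-\langle z,y(x)\rangle^2\bigr)\in\cR .
$$
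The function $\tilde\rho_z$ is comparable to the squared distance to $\{z,-z\}$. This has two consequences. First, by Taylor's formula at the minima $\pm z$,
\begin{equation}\label{zero}
q\in\cR,\quad \tilde q(z)=0\quad\Longrightarrow\quad q\le C\rho_z\ \text{ for some }C .
\end{equation}
Second, for $\alpha>0$,
\begin{equation}\label{riesz}
\int_{\Sd}\bigl(1-\langle z,y\rangle^2\bigr)^{-\alpha}dy<\infty\quad\Longleftrightarrow\quad\alpha<d/2 ,
\end{equation}
where $dy$ is the uniform probability measure. The integral does not depend on $z$.

\section{Existence of solutions}

A feasible density can exist only if $\mu\in\cX_+$, and Theorem \ref{main} will supply one whenever $\mu\in\cX_+$ and $\mu(1)=1$. We first record when sample moments satisfy this condition.

\begin{lemma}\label{admissible}
If $m\ge N$, the functional \eqref{sample} belongs to $\cX_+$ almost surely. If $d=1$, it belongs to $\cX_+$ exactly when the sample has at least $n+1$ distinct values.
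\end{lemma}

\begin{proof}
We have $\mu\notin\cX_+$ exactly when some $q\in\cR$ vanishes on the sample. As long as the subspace of $V$ vanishing at $X_1,\dots,X_j$ is nonzero, its common zero set is Lebesgue null, so $X_{j+1}$ lowers its dimension almost surely. This proves the first claim. On the line, a member of $\cR$ has at most $n$ distinct real zeros, and any $n$ points are zeros of one.
\end{proof}

Thus the condition of \cite[Theorem III.2]{WL}, that the samples are not all equal, is sufficient only for $n=1$.

\section{An analytic solution in every dimension}

Let $\nu=\max\{2,\lceil d/2\rceil\}$. For $\eps\ge0$ and $q\in\cR$ define
\begin{equation}\label{form}
\Phi_\eps(q)=\frac r{q^2}+\eps\,\frac{\lambda\theta^{\nu-1}}{q^\nu},
\qquad
\J_\eps(q)=\mu(q)+\int\frac rq+\frac{\eps}{\nu-1}\int\lambda\Bigl(\frac\theta q\Bigr)^{\nu-1}.
\end{equation}
For $d=1$ and $\eps=0$ these are the parameterization and, up to a constant, the dual functional of \cite{WL}, where $q$ is written as $1+F^T\Omega F$. For $d\le4$ the form of \cite{WL} is kept, with $r+\eps\lambda\theta$ as the numerator.

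\begin{theorem}\label{main}
Let $r$ be any prior, and let $\mu\in\cX_+$ with $\mu(1)=1$. Let $H_*$ be the infimum of $\HH(r,p)$ over feasible $p$. For every $\eps\ge0$, the convex functional $\J_\eps$ has a unique minimizer $q_\eps$ in $\cR$. Put $p_\eps=\Phi_\eps(q_\eps)$.
\begin{enumerate}
\item[(i)] If $\eps>0$, then $q_\eps\in\cR_+$, and $p_\eps$ is a strictly positive feasible density. It is the only feasible function of the form $\Phi_\eps(q)$. The map $\zeta_\eps$ which sends $q$ to the moments of $\Phi_\eps(q)$ is a diffeomorphism of $\cR_+$ onto $\cX_+$.
\item[(ii)] If $\eps>0$, then $\HH(r,p_\eps)\le H_*+\delta$, where $\delta=\bigl(\eps\mu(\theta)^{\nu-1}\bigr)^{1/\nu}$.
\item[(iii)] Every feasible $p$ satisfies
\begin{equation}\label{pyth}
\HH(r,p)=H_*+\int q_0(\sqrt p-\sqrt{p_0})^2 .
\end{equation}
The infimum $H_*$ is attained if and only if $\int\theta p_0=\mu(\theta)$. In that case $p_0=r/q_0^2$ is the only minimizer, and $p_\eps\to p_0$ in $L^1$ as $\eps\downarrow0$.
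\end{enumerate}
\end{theorem}

Identity \eqref{pyth} is a Pythagorean identity of the kind studied in \cite{CM}. We begin with the dual problem.

\begin{lemma}\label{kkt}
Let $\mu\in\cX_+$ and $\eps\ge0$. Then $\J_\eps$ has compact sublevel sets and a unique minimizer in $\cR$. A polynomial $q\in\cR$ is this minimizer if and only if
\begin{equation}\label{opt}
\int f\,\Phi_\eps(q)\le\mu(f)\quad\text{for all }f\in\cR,\quad\text{with equality for }f=q .
\end{equation}
If \eqref{opt} holds, and equality holds there for some $f\in\cR_+$, then $\Phi_\eps(q)$ is feasible.
\end{lemma}

\begin{proof}
Set $\J_\eps(0)=\infty$. By Fatou's lemma, $\J_\eps$ is lower semicontinuous on the closed cone $\cR\cup\{0\}$. Since $\mu$ is positive on the compact set of unit vectors of this cone, $\J_\eps(q)\ge\mu(q)\ge c\|q\|$ for some $c>0$. So the sublevel sets are compact. As $\J_\eps(\theta)<\infty$, a minimizer exists. It is unique because $1/t$ is strictly convex and distinct polynomials differ almost everywhere.

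Let $q$ be the minimizer and let $f\in\cR$. Letting $t\downarrow0$ in $(\J_\eps(q+tf)-\J_\eps(q))/t\ge0$ gives the inequality in \eqref{opt} by monotone convergence. Differentiating $\J_\eps(tq)$ at $t=1$ gives the equality. Conversely, \eqref{opt} implies $\J_\eps(q)<\infty$, and convexity of the integrands gives
$$
\J_\eps(f)-\J_\eps(q)\ge\mu(f-q)-\int(f-q)\Phi_\eps(q)\ge0,\qquad f\in\cR .
$$
Finally, $f\mapsto\mu(f)-\int f\Phi_\eps(q)$ is a linear functional on $V$ that is nonnegative on $\cR$. If it vanishes at an interior point of $\cR$, it is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\eps>0$. Taking $f=\theta$ in \eqref{opt} gives
\begin{equation}\label{barrier}
\eps\int_{\Sd}\tilde q_\eps^{\,-\nu}dy=\eps\int\lambda(\theta/q_\eps)^\nu\le\mu(\theta).
\end{equation}
Since $\nu\ge d/2$, \eqref{zero} and \eqref{riesz} show that $\tilde q_\eps$ has no zero. Hence $q_\eps\in\cR_+$, and $p_\eps$ is feasible by Lemma \ref{kkt}. Any feasible $\Phi_\eps(q)$ satisfies \eqref{opt}, so $q=q_\eps$. We have not used $\mu(1)=1$, and therefore $\zeta_\eps:\cR_+\to\cX_+$ is a bijection. Locally in $\cR_+$ we have $q\ge c\theta$, so we may differentiate under the integral any number of times. The derivative of $\zeta_\eps$ has the quadratic form
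$$
f\mapsto-\int f^2\bigl(2rq^{-3}+\nu\eps\lambda\theta^{\nu-1}q^{-\nu-1}\bigr),
$$
which is negative definite. The inverse function theorem completes (i).

For $\eps\ge0$ let $\sigma_\eps(f)=\mu(f)-\int fr/q_\eps^2$. We claim that
\begin{equation}\label{slack}
\sigma_\eps\ge0\ \text{ on }\cR,\qquad \sigma_\eps(q_\eps)\le\delta .
\end{equation}
For $\eps=0$, where $\delta=0$, this is \eqref{opt}. For $\eps>0$, $\sigma_\eps$ is the moment functional of the second term of $p_\eps$. Jensen's inequality and \eqref{barrier} then give
$$
\sigma_\eps(q_\eps)=\eps\int\lambda(\theta/q_\eps)^{\nu-1}\le\eps\bigl(\mu(\theta)/\eps\bigr)^{(\nu-1)/\nu}=\delta .
$$

For feasible $p$, expanding the square gives
\begin{equation}\label{expand}
\HH(r,p)=2-\J_0(q_0)+\int q_0(\sqrt p-\sqrt{p_0})^2 .
\end{equation}
For $\eps>0$, we use $p_\eps\ge r/q_\eps^2$ and $\J_0(q_\eps)=2\int r/q_\eps+\sigma_\eps(q_\eps)$ to obtain
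$$
2-\J_0(q_0)\le H_*\le\HH(r,p_\eps)\le2-2\int\frac r{q_\eps}\le2-\J_0(q_\eps)+\delta\le2-\J_0(q_0)+\delta .
$$
This proves (ii). Letting $\eps\downarrow0$ shows that $H_*=2-\J_0(q_0)$, so \eqref{expand} is \eqref{pyth}. It also shows that $\J_0(q_\eps)\to\J_0(q_0)$. By compactness of the sublevel sets and uniqueness, $q_\eps\to q_0$, and so $p_\eps\to p_0$ almost everywhere.

By \eqref{pyth}, a feasible $p$ is a minimizer exactly when $p=p_0$ almost everywhere. By Lemma \ref{kkt}, $p_0$ is feasible exactly when $\int\theta p_0=\mu(\theta)$. In that case Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

We next show that the modification is needed. Call a prior \emph{universal} if $H_*$ is attained for every $\mu\in\cX_+$ with $\mu(1)=1$. In these terms, \cite[Theorem IV.1]{WL} asserts that its priors are all universal.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[(i)] A prior $r$ is universal if and only if $T(z):=\int\theta r/\rho_z^2=\infty$ for every $z\in\Sd$.
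\item[(ii)] A universal prior exists if and only if $d+2n\le4$. In that case $\lambda$ is one.
\item[(iii)] Let $0<\alpha<d/2$. There is no measurable $\varrho\ge0$, integrable or not, such that every $\mu\in\cX_+$ with $\mu(1)=1$ has a feasible density $\varrho/q^\alpha$ with $q\in\cR$.
\end{enumerate}
\end{theorem}

By (iii) and Theorem \ref{main}, a fixed numerator over the square of a polynomial can represent all admissible moments exactly when $d\le4$. For $d\ge3$, no integer exponent below $\nu$ can do so.

\begin{proof}
(i) Suppose that $T\equiv\infty$. Since $\int\theta r/q_0^2\le\mu(\theta)$, \eqref{zero} forces $q_0\in\cR_+$. Then $p_0$ is feasible by Lemma \ref{kkt}, and $H_*$ is attained. Conversely, suppose that $T(z)<\infty$, and put
$$
\mu(f)=\int\frac{fr}{(c\rho_z)^2}+\frac12\tilde f(z).
$$
Then $\mu\in\cX_+$. The last term is at most $1/2$ for $f=1$, so we can choose $c>0$ with $\mu(1)=1$. The polynomial $c\rho_z$ satisfies \eqref{opt} with $\eps=0$, and hence equals $q_0$. But $\int\theta p_0=\mu(\theta)-1/2$, so $H_*$ is not attained.

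(ii) Write $z=(z_0,z')$. If $z_0=0$, then
\begin{equation}\label{equator}
\frac{\theta(x)}{\rho_z(x)^2}=\frac{(1+|x|^2)^{2-n}}{(1+|x|^2-\langle z',x\rangle^2)^2}.
\end{equation}
For $n\ge2$ this is at most one, so $T(z)\le1$ for every prior.

Let $n=1$ and $d\ge3$, and let $z'$ be uniform on $\mathbb S^{d-1}$. For $x\ne0$, the variable $t=|\langle z',x\rangle|/|x|$ has a density proportional to $(1-t^2)^{(d-3)/2}$, which is bounded by some $C_d$. As $1-t^2\ge1-t$, the mean of \eqref{equator} is at most
$$
C_d\int_0^1\frac{(1+|x|^2)\,dt}{(1+|x|^2(1-t))^2}=C_d .
$$
By Tonelli's theorem, every prior has $T(z)<\infty$ for some $z$.

It remains to treat $n=1$, $d\le2$ and $r=\lambda$. Here $T(z)=\int_{\Sd}y_0^2(1-\langle z,y\rangle^2)^{-2}dy$, which diverges at $y=z$ if $z_0\ne0$. If $z_0=0$, then by \eqref{equator} and a rotation, $T(z)$ equals $c_1\int1\,dx$ for $d=1$ and $c_2\int(1+|x|^2)^{-1/2}(1+x_2^2)^{-2}dx$ for $d=2$. Both are infinite.

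(iii) Suppose that $\varrho$ exists. By scaling $q$, every $\mu\in\cX_+$ is represented. Since each $q\in\cR$ is at most a multiple of $\theta$, we have $0<\int\varrho\,\theta^{1-\alpha}<\infty$. Averaging over $z\in\Sd$ and using \eqref{riesz}, we find $z$ with $\int\theta\varrho/\rho_z^\alpha<\infty$. Let $\varrho/q^\alpha$ be feasible for $\mu(f)=\int f\varrho/\rho_z^\alpha+\tilde f(z)$. The choice $f=q-\rho_z$ gives
$$
\int\varrho\,(q-\rho_z)(q^{-\alpha}-\rho_z^{-\alpha})=\tilde q(z)\ge0 .
$$
The integrand is nonpositive, so $q=\rho_z$ on a set of positive measure, and hence everywhere. The choice $f=\theta$ now gives $0=1$.
\end{proof}

\section{Statistical properties of the estimator}

From now on $p$ denotes the true density, $P$ its distribution, and $P_m$ the empirical distribution. We write $Pf$ and $P_mf$ for the corresponding means. Let $m\ge N$, let $\mu$ be given by \eqref{sample}, and define
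\begin{equation}\label{est}
\hat p=p_\eps\quad\text{with}\quad\eps=m^{-\nu}\mu(\theta)^{1-\nu},\quad\text{so that }\delta=1/m .
\end{equation}
By Lemma \ref{admissible} and Theorem \ref{main}, $\hat p$ exists almost surely and has exactly the sample moments. The implicit function theorem shows that $q_\eps$ is smooth in $(\mu,\eps)$ for $\eps>0$, and $q_0$ is its limit. Hence $\hat p$ and $p_0$ are measurable functions of the sample.

\begin{theorem}\label{oracle}
There is an absolute constant $C$ with the following property. Let $d$, $n$, $r$, $p$ and $m\ge N$ be arbitrary. Let $\omega\in V$ satisfy $\omega\ge a>0$ on $\R^d$ and $\omega\le b$ on a Borel set $S$, where $b\ge1$. Then
\begin{equation}\label{oi}
\E\,\HH(p,\hat p)\le\frac Ca\left[\int\omega\Bigl(\sqrt p\,\mathbf 1_S-\frac{\sqrt r}\omega\Bigr)^2+\frac{bN}m\right]+4mP(S^c).
\end{equation}
The same bound holds with $p_0=r/q_0^2$ in place of $\hat p$.
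\end{theorem}

For instance, if $p$ and $r$ vanish outside $S$, the risk is at most $C(b/a)\,[\HH(p,r/\omega^2)+N/m]$. The last assertion of the theorem covers the estimator of \cite{WL} on the samples for which it exists.

The proof uses the functions
$$
\chi(t)=\min\{t^2,1\},\qquad h(t)=\frac{t^2}{2+|t|},
$$
and the following lemma, which we prove afterwards.

\begin{lemma}\label{dev}
Let $W$ be an $N$-dimensional linear space of measurable functions, and let $w$ be measurable with $0\le w\le b$. Let $\psi\in C^2(\R)$ satisfy $\psi(0)=0$ and $|\psi|,|\psi'|,|\psi''|\le L$, where $L\ge1$. For $0<\eta\le1$ put
$$
Z=\sup_{f\in W}\Bigl\{(P_m-P)\bigl(w\psi(f)\bigr)-\eta P\bigl(w\chi(f)\bigr)-P_m\bigl(wh(f)\bigr)\Bigr\}.
$$
Then $Z\ge0$, and $\E Z\le720L^3bN/(\eta m)$ for every distribution $P$ and every $m\ge2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{oracle}]
Let $\eps$ be as in \eqref{est} or zero. Write $q=q_\eps$, $\sigma=\sigma_\eps$ and
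$$
u=\frac{\sqrt r}\omega,\qquad v=\frac{\sqrt r}q,\qquad \tau=\sqrt p\,\mathbf 1_S,\qquad t=1-\frac q\omega,\qquad w=\omega\mathbf 1_S .
$$
Then $t\le1$, and $t$ lies in the nonrandom space $W=\{f/\omega:f\in V\}$. Put
$$
D=\int\omega(v-u)^2,\qquad\Delta=\int\omega(\tau-u)^2 .
$$
Both are finite, because $\int\omega v^2\le\mu(\omega)$, $\int\omega u^2\le1/a$ and $\int\omega\tau^2\le b$. Evaluating $\sigma$ at $\omega-q=\omega t$ and using \eqref{slack}, we get
\begin{equation}\label{basic}
\int\omega tv^2+\sigma(\omega)\le P_m(\omega t)+\frac1m .
\end{equation}

Let $\psi(t)=2t/(2-t)$ for $t\le1$, and fix a bounded $C^2$ extension to $\R$ with bounded first and second derivatives. In terms of $\beta=\omega/q$, which is finite almost everywhere, we have
$$
v=\beta u,\qquad t=\frac{\beta-1}\beta,\qquad\psi(t)=2\,\frac{\beta-1}{\beta+1}.
$$
The last expression is twice the test function of Baraud and Birg\'e \cite{BB}. Direct calculation gives
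\begin{equation}\label{pointwise}
tv^2-\psi(t)u^2=\frac{\beta+2}{\beta+1}(v-u)^2\ge(v-u)^2,\qquad
\psi(t)-t=\frac{t^2}{2-t}\ge h(t),
\end{equation}
and
\begin{equation}\label{pointwise2}
|\psi(t)|\le2,\qquad|\psi(t)|\,u\le2|v-u|,\qquad\chi(t)u^2\le4(v-u)^2 .
\end{equation}

Suppose that all samples lie in $S$, so that $P_m(\omega t)=P_m(wt)$. Subtract $\int\omega\psi(t)u^2$ from both sides of \eqref{basic}. By \eqref{pointwise},
$$
D+\sigma(\omega)\le(P_m-P)\bigl(w\psi(t)\bigr)-P_m\bigl(wh(t)\bigr)+\int\omega\psi(t)(\tau^2-u^2)+\frac1m .
$$
Since $\tau^2-u^2=(\tau-u)^2+2u(\tau-u)$, \eqref{pointwise2} and the Cauchy--Schwarz inequality give
$$
\int\omega\psi(t)(\tau^2-u^2)\le2\Delta+4\sqrt{D\Delta}\le\frac D4+18\Delta .
$$
Since $\tau^2\le2u^2+2(\tau-u)^2$, we also have $P(w\chi(t))\le8D+2\Delta$. With $Z$ as in Lemma \ref{dev} for $\eta=1/32$, it follows that
\begin{equation}\label{Dbound}
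\frac D2+\sigma(\omega)\le Z+19\Delta+\frac1m .
\end{equation}

Next, $\int(\sqrt{p_\eps}-v)^2\le\int(p_\eps-v^2)\le\sigma(\omega)/a$. For $\eps>0$ this holds because $\sigma(\omega)=\int\omega(p_\eps-v^2)$, and for $\eps=0$ because $p_0=v^2$. Passing from $\sqrt{p_\eps}$ to $\sqrt p$ through $v$, $u$ and $\tau$, we obtain
$$
\HH(p,p_\eps)\le\frac4a\bigl(\sigma(\omega)+D+\Delta\bigr)+4P(S^c).
$$
Some sample falls outside $S$ with probability at most $mP(S^c)$, and in that case we use $\HH(p,p_\eps)\le2$. Since $2m+4\le4m$, \eqref{Dbound} and Lemma \ref{dev} give \eqref{oi}.
\end{proof}

It remains to prove Lemma \ref{dev}. We use PAC-Bayesian smoothing with a localized reference measure, as in \cite{AC}. Second-order expansions under such smoothing appear in \cite{Nak}, and reference measures built from part of the sample in \cite{APS}. Leave-one-out arguments remove logarithms for truncated linear predictors in \cite{MVZ}. Here the reference measure is log-concave, and the leave-one-out step rests on the following fact.

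\begin{lemma}\label{tilt}
Let $Y$ have an even log-concave density on $\R$, and let $0\le c\le1$. Let $\E_c$ denote expectation after reweighting by $e^{-ch(Y)}$ and normalizing. Then $\E\chi(Y)\le6\,\E_c\chi(Y)$.
\end{lemma}

\begin{proof}
The weight is at most $1$ everywhere and at least $1/e$ on $[-2,2]$. Hence
$$
\E_c[Y^2;|Y|\le1]\ge e^{-1}\E[Y^2;|Y|\le1].
$$
Let $B=\Pr(|Y|>1)$, which is less than one. The function $x\mapsto\Pr(|Y|>x)=2\Pr(Y>x)$ is log-concave on $[0,\infty)$ and equals $1$ at $0$. So $\Pr(|Y|>2)\le B^2$, and $\Pr(1<|Y|\le2)\ge B(1-B)$. After reweighting, the odds of $\{|Y|>1\}$ are therefore at least $B/e$, and its probability is at least $B/(2e)$. Add the two estimates and use $2e<6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dev}]
The choice $f=0$ shows that $Z\ge0$. By homogeneity we may take $b=1$. The function $h$ is even, convex and $C^2$, with $|h'|\le1$ and $h''\le1$. For real $x,x'$ we have $\chi(x)\le3h(x)$, $\chi(x+x')\le2\chi(x)+2\chi(x')$, and
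\begin{align}
\tfrac12\bigl(h(x+x')+h(x-x')\bigr)-h(x)&\le\min\{x'^2/2,|x'|\}\le2h(x'),\label{hdiff}\\
\bigl|\tfrac12\bigl(\psi(x+x')+\psi(x-x')\bigr)-\psi(x)\bigr|&\le2L\chi(x').\label{psidiff}
\end{align}

Set $\vartheta=\eta/(2L^2)$ and $\kappa=\vartheta/2$. Fix a Euclidean norm on $W$ and a number $\gamma>0$. For a set $I$ of sample indices define
$$
U_I(g)=\gamma\|g\|^2+\kappa\sum_{i\in I}w(X_i)h(g(X_i)),\qquad g\in W .
$$
Let $\pi_I$ be the probability measure on $W$ with density proportional to $e^{-U_I}$. It is even and log-concave. Put
$$
\ell_I(x)=w(x)\int_W\chi(g(x))\,\pi_I(dg).
$$

We first show that, for $|I|<m$,
\begin{equation}\label{loo}
\E\,P\ell_I\le\frac{18N}{\kappa(|I|+1)} .
\end{equation}
Take an index set $K$ of size $|I|+1$, fix the sample, and let $j\in K$. Marginals of log-concave densities are log-concave \cite{Pre}. So under $\pi_{K\setminus\{j\}}$ the linear functional $g\mapsto g(X_j)$ is either identically zero or has an even log-concave density. Moreover, $\pi_K$ arises from $\pi_{K\setminus\{j\}}$ by the reweighting of Lemma \ref{tilt} with $c=\kappa w(X_j)$. Hence
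$$
\sum_{j\in K}\ell_{K\setminus\{j\}}(X_j)\le18\sum_{j\in K}w(X_j)\int_Wh(g(X_j))\,\pi_K(dg)\le\frac{18}\kappa\int_WU_K\,d\pi_K .
$$
Convexity and $U_K(0)=0$ give $U_K(g)\le\langle\nabla U_K(g),g\rangle$. By integration by parts, the $\pi_K$-mean of the right side is $N$. Each of the terms $\ell_{K\setminus\{j\}}(X_j)$ has expectation $\E\,P\ell_I$, and \eqref{loo} follows.

Now split $\{1,\dots,m\}$ into two sets $I$ and $I'$ whose sizes differ by at most one. Let $k=|I'|$, and define
$$
M_{I'}(g)=\sum_{i\in I'}\Bigl[w(X_i)\psi(g(X_i))-P\bigl(w\psi(g)\bigr)\Bigr],\qquad
G(g)=M_{I'}(g)-\frac{k\eta}2P\bigl(w\chi(g)\bigr).
$$
For fixed $g$, the variable $\xi=\vartheta w(X_i)\psi(g(X_i))$ satisfies $|\xi|\le1$. Thus $e^\xi\le1+\xi+\xi^2$, and $\E e^{\xi-\E\xi}\le e^{\E\xi^2}$. Since $\psi^2\le L^2\chi$ and $w^2\le w$, we have $\E\xi^2\le\vartheta(\eta/2)P(w\chi(g))$. Therefore $\E e^{\vartheta G(g)}\le1$. As $\pi_I$ is independent of $G$, Fubini's theorem and Jensen's inequality show that the bounded random variable
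$$
\Lambda=\log\int_We^{\vartheta G}\,d\pi_I
$$
satisfies $\E\Lambda\le0$.

Let $f\in W$. A translation of the integration variable, followed by Jensen's inequality, gives
$$
\Lambda=\log\int_We^{\vartheta G(f+g)-U_I(f+g)+U_I(g)}\pi_I(dg)\ge\int_W\bigl[\vartheta G(f+g)-U_I(f+g)+U_I(g)\bigr]\pi_I(dg).
$$
Since $\pi_I$ and $U_I$ are even, \eqref{hdiff} and \eqref{psidiff} yield
\begin{align*}
\int_W\bigl[U_I(f+g)-U_I(g)\bigr]\pi_I(dg)&\le\gamma\|f\|^2+2\kappa\sum_{i\in I}w(X_i)h(f(X_i)),\\
\int_WG(f+g)\,\pi_I(dg)&\ge M_{I'}(f)-k\eta P\bigl(w\chi(f)\bigr)-2L\sum_{i\in I'}\ell_I(X_i)-(2L+\eta)kP\ell_I .
\end{align*}
Consequently, for all $f\in W$ simultaneously,
\begin{equation}\label{half}
M_{I'}(f)\le k\eta P\bigl(w\chi(f)\bigr)+\sum_{i\in I}w(X_i)h(f(X_i))+\frac\gamma\vartheta\|f\|^2+\Gamma_I,
\end{equation}
where
$$
\Gamma_I=\frac\Lambda\vartheta+2L\sum_{i\in I'}\ell_I(X_i)+3LkP\ell_I
$$
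does not depend on $f$. By \eqref{loo} and $k\le|I|+1$, we have $\E\Gamma_I\le90LN/\kappa=360L^3N/\eta$.

Add to \eqref{half} the same inequality with $I$ and $I'$ exchanged, and divide by $m$. This gives the asserted bound for the supremum with the additional penalty $2\gamma\|f\|^2/(\vartheta m)$. These suprema are nonnegative, are measurable by continuity in $f$, and increase to $Z$ as $\gamma\downarrow0$. Monotone convergence completes the proof.
\end{proof}

\section{A finite-sample error upper bound and minimax rates}\label{sec:rates}

For $s>0$ put $j=\lceil s\rceil-1$. Let $\|g\|_{C^s}$ be the sum of the supremum norms on $\R^d$ of the derivatives of $g$ of orders $0,\dots,j$ and the $(s-j)$-H\"older seminorms of the derivatives of order $j$.

\begin{theorem}\label{smooth}
Let $g\ge2a>0$ and $\|g\|_{C^s}\le A$. Let $m\ge N$, $1\le R\le n$ and $S=[-R,R]^d$. Then, for all $p$ and $r$,
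\begin{equation}\label{sb}
\E\,\HH(p,\hat p)\le\frac{C_0}a\int g\Bigl(\sqrt p-\frac{\sqrt r}g\Bigr)^2+C_1\left[\Bigl(\frac Rn\Bigr)^{2s}+\frac{n^d}m+\int_{S^c}r\right]+4mP(S^c),
\end{equation}
where $C_0$ is absolute and $C_1$ depends only on $a$, $A$, $s$ and $d$.
\end{theorem}

\begin{proof}
Below, $C'$ denotes constants depending only on $a,A,s,d$. We use Jackson's theorem on a cube \cite[Chapter 5]{Tim}. After rescaling, it says that any $f$ is approximated uniformly on $S$ within $C(s,d)\|f\|_{C^s}(R/n)^s$ by a polynomial of total degree at most $n$.

Since $\|\sqrt{g-a}\|_{C^s}\le C'$, there is such a polynomial $Q$ with $|Q-\sqrt{g-a}|\le C'(R/n)^s$ on $S$. Put $\omega=a+Q^2\in V$. Then $\omega\ge a$ everywhere, and on $S$
$$
\omega\le C',\qquad|\omega-g|\le C'(R/n)^s,\qquad\omega\le2g+C'(R/n)^{2s}.
$$
The integral in \eqref{oi} is at most
$$
2\int_S\omega\Bigl(\sqrt p-\frac{\sqrt r}g\Bigr)^2+2\int_S\frac{r(\omega-g)^2}{\omega g^2}+\int_{S^c}\frac r\omega
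\le4\int g\Bigl(\sqrt p-\frac{\sqrt r}g\Bigr)^2+C'\Bigl(\frac Rn\Bigr)^{2s}+\frac1a\int_{S^c}r .
$$
Now apply Theorem \ref{oracle} with $N\le(3n)^d$.
\end{proof}

The first consequence requires neither smoothness of $p$ nor that $p$ be determined by its moments.

\begin{corollary}\label{consistent}
Let $r>0$ almost everywhere, and let $\int|x|^\alpha p<\infty$ for some $\alpha>d$. If $n=n(m)$ satisfies $n\ge m^{1/\alpha}$ and $n^d/m\to0$, then $\E\,\HH(p,\hat p)\to0$.
\end{corollary}

\begin{proof}
Let $g\ge2a$ be bounded and Lipschitz. Apply \eqref{sb} with $s=1$ and $R=cn$, where $0<c<1$. The moment assumption gives $mP(S^c)\le n^\alpha P(|x|>cn)\to0$. Letting $m\to\infty$ and then $c\downarrow0$, we obtain
$$
\limsup_{m\to\infty}\E\,\HH(p,\hat p)\le\frac{C_0}a\int g\Bigl(\sqrt p-\frac{\sqrt r}g\Bigr)^2 .
$$
By mollification and dominated convergence, this extends to every measurable $g$ with values in an interval $[2a,B]$. Take for $g$ the function $\sqrt{r/p}$ clipped to this interval, with $g=B$ where $p=0$. The integrand is at most $2ap$ where $r<4a^2p$, at most $r/B$ where $r>B^2p$, and zero elsewhere. So the upper limit is at most $2C_0P(r<4a^2p)+C_0/(aB)$. Let $B\to\infty$ and then $a\downarrow0$.
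\end{proof}

On the line, for example, a Gaussian prior and $n=\lceil\sqrt m\,\rceil$ give consistency for every density of finite variance. This includes the lognormal density, whose moment problem is indeterminate. It also includes densities for which most of the matched moments have no population counterpart.

For rates, fix $s,A>0$, and let $\mathcal F$ be the class of probability densities $p=re^\phi$ with $\|\phi\|_{C^s}\le A$.

\begin{corollary}\label{rates}
For every $s>0$ and $d\ge1$, the following hold for all large $m$, with constants independent of $m$.
\begin{enumerate}
\item[(i)] If $r$ has compact support and $n=\lceil m^{1/(2s+d)}\rceil$, then
$$
\sup_{p\in\mathcal F}\E\,\HH(p,\hat p)\le Cm^{-2s/(2s+d)} .
$$
\item[(ii)] If $r$ is Gaussian and $n=\lceil(m\log^sm)^{1/(2s+d)}\rceil$, then
$$
\sup_{p\in\mathcal F}\E\,\HH(p,\hat p)\le Cm^{-2s/(2s+d)}(\log m)^{sd/(2s+d)} .
$$
\item[(iii)] If $r$ is Gaussian or uniform on a cube, every estimator has maximal risk at least $cm^{-2s/(2s+d)}$ on $\mathcal F$, for some $c>0$.
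\end{enumerate}
\end{corollary}

\begin{proof}
Take $g=e^{-\phi/2}$ and $a=e^{-A/2}/2$ in \eqref{sb}. The norms $\|g\|_{C^s}$ are bounded over $\mathcal F$, the first term vanishes, and $P(S^c)\le e^A\int_{S^c}r$. For (i), fix $R$ so that $S$ contains the support of $r$. For (ii), take $R$ to be a constant multiple of $\sqrt{\log m}$ such that $\int_{S^c}r\le m^{-2}$. Substituting the stated values of $n$ gives both bounds.

Part (iii) is the classical lower bound, and we recall the construction. Choose a cube on which $r$ is smooth and positive, and divide it into $k^d$ equal cells, where $k=\lceil m^{1/(2s+d)}\rceil$. In each cell add to $r$ a rescaled copy of a fixed smooth bump of integral zero, with amplitude $\pm c'k^{-s}$. For a small constant $c'>0$, all the resulting densities lie in $\mathcal F$. Changing one sign moves the density by a squared Hellinger distance of order $c'^2k^{-2s-d}\le c'^2/m$, and these distances add over the cells. Assouad's lemma \cite[Theorem 2.12]{Tsy} then says that any procedure errs on a fixed fraction of the $k^d$ signs in expectation, for some choice of signs. The maximal risk is therefore at least of order $k^{-2s}$.
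\end{proof}

In comparison with \cite{BS}, whose Kullback--Leibler loss is stronger than ours, these bounds hold in expectation, for all $s>0$ and $d\ge1$, and with no restriction on the number of moments beyond $N\le m$. By the last assertion of Theorem \ref{oracle}, the upper bounds of this section also hold for $p_0$.

\section{Conclusion}

Unless $d+2n\le4$, every prior has admissible moments for which no Hellinger-closest density exists. The family \eqref{form} removes this obstruction for all priors, orders and dimensions. It still has one coefficient per moment and is determined by a convex problem. The resulting estimator matches the sample moments exactly, satisfies the oracle inequality \eqref{oi}, is consistent under a single moment condition, and is minimax on H\"older classes on a cube. We have not optimized the constants or studied the numerical cost of the dual problem. A data-driven choice of $n$, and the question whether the logarithm in Corollary \ref{rates}(ii) is necessary for this estimator, are left open.

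\end{document}
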